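\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\OO{\boldsymbol{\Omega}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Constant-Cost Unbiased Stochastic Gradients for Crossed Mixed Models of Bounded Degree: Possible with Two Factors, Impossible in the Worst Case with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Markov chain Monte Carlo needs a cheap unbiased estimate of the gradient of the marginal log-likelihood. Generalized linear mixed models with crossed random effects have no independent groups to subsample, and it has been unclear whether such an estimate exists. We study Gaussian, logistic and Poisson models with crossed random intercepts, bounded covariates and responses, and a bounded number of observations per level. For two factors we construct an exactly unbiased estimator of the normalized gradient. All moments of the estimator, and of the number of records it reads, are bounded independently of the sample size, for every dataset and uniformly on compact parameter sets. For three factors and a large enough constant degree, we show in all three families that no unbiased estimator has bounded variance and bounded expected cost over all datasets. In the Gaussian case, for any $\varepsilon>0$ and a degree depending on $\varepsilon$, locating a posterior mean to within $N^{-\varepsilon}$ can require $N^{1-\varepsilon}$ of the $N$ records. Finally, for Gaussian models with $K$ factors, exactly $\Delta$ observations per level and a common variance ratio $\tau$, we locate the boundary for estimators with all moments bounded at $(K-2)(\Delta-2)\tau=1$.
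\end{abstract}

\section{Introduction}

Many large datasets are indexed by factors that cross one another: patients see several physicians, and customers rate several products. Generalized linear mixed models (GLMMs) describe such data by giving each level of each factor a random effect. When there is one factor, the marginal log-likelihood is a sum over independent groups, and Fisher's identity turns a randomly chosen group into a stochastic gradient \cite{tran,loaiza}. Baek, Agazzi, Medeiros and Berchuck \cite{baek} combine this gradient with stochastic gradient Langevin dynamics (SGLD) \cite{welling} and a covariance correction. They leave crossed effects open, because there they know of no simple way to subsample the data without bias, even in principle. In this paper we ask when such a scheme exists. For designs of bounded degree, the dividing line falls between two crossed factors and three.

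\medskip
\noindent{\bf Computation for Crossed Designs.}
Collapsed Gibbs samplers \cite{prz} and backfitting \cite{ghosh} scale well on suitable designs, but each iteration visits all the data. The same holds for debiasing a full Markov chain by coupling \cite{jacob}. Pigeonhole SGLD \cite{zhang} works with subtables, and the method of Bellio et al.\ \cite{bellio} with a composite likelihood. Both replace the marginal likelihood by another objective. The difficulty is that the conditional law of a single random effect depends on every observation connected to it, and the number of observations within a given distance usually grows exponentially.

\medskip
\noindent{\bf Local Algorithms and Their Limits.}
Andoni, Krauthgamer and Pogrow \cite{akp} showed that one coordinate of a sparse, well-conditioned linear system can be approximated locally when the matrix is diagonally dominant, but not for every positive definite matrix. This is the linear prototype of our dichotomy. Further lower bounds for general sparse matrices come from quantum query complexity \cite{hhl,montanaro,gronlund}. For spin systems with finitely many states, exact local sampling began with Anand and Jerrum \cite{anand} and has recently been extended to graphs of arbitrary growth under tree uniqueness or coupling independence \cite{davies,liu}.

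Our algorithm uses the device of Davies and Tan \cite{davies}: approximate a contracting recursion locally, then correct it with one randomly chosen Taylor term. Related ideas appear in \cite{nacu,grill}. Their argument needs a compact state space and a uniform contraction. Random effects are unbounded, and the Poisson recursion has no uniform contraction, so we let the accuracy adapt to a random environment. For the lower bounds, the obstacle is that the matrix cannot be chosen freely. It must come from a design with one level per factor in each observation, and for logistic and Poisson responses the problem is not linear at all.

\medskip
We make three contributions, all for random intercepts, bounded data and bounded degree: (i) an exactly unbiased stochastic gradient of constant cost for two crossed factors, with no smallness condition on the variance components (Theorem~\ref{t:two}); (ii) worst-case lower bounds for three factors that apply to all adaptive algorithms, biased or not (Theorems~\ref{t:three} and~\ref{t:forr}); and (iii) a sharp threshold for Gaussian responses on regular designs with equal variances (Theorem~\ref{t:thr}).

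\section{Background on Crossed GLMMs and Stochastic Gradients}

We write $[N]=\{1,\dots,N\}$, and $\|X\|_q=(\E|X|^q)^{1/q}$ for a random variable $X$. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the particular dataset.

\subsection{Crossed generalized linear mixed model}

There are $N$ observations and $K$ factors. Observation $e$ has a response $y_e$, covariates $x_e\in\R^p$, and one level $v_k(e)$ of each factor $k$. We write $v\in e$ when $v$ is a level of $e$, and let $Z$ be the zero--one matrix of observations by levels. The \emph{degree} of a level is the number of observations containing it. Levels of factor $k$ carry independent effects $u_v\sim\mathcal N(0,\sigma_k^2)$. Given $u$, the responses are independent with negative log-likelihoods $\ell_e(\eta_e)$, where
\[
\eta_e=x_e^\top\beta+\sum_{v\in e}u_v,\qquad
p(\mathbf Y|\OO)=\E_u\exp\Big\{-\sum_e\ell_e(\eta_e)\Big\}.
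\]
The population parameter $\OO$ consists of $\beta$ and the variances. It ranges over a compact set on which all variances are positive.

\begin{assumption}\label{a:deg}
The covariates are bounded, and every degree is at most a constant $\Delta\ge2$.
\end{assumption}

\begin{assumption}\label{a:lik}
One of the following holds.
\begin{enumerate}
\item[(G)] The responses are Gaussian with mean $\eta_e$ and variance $\sigma_0^2$, and the $y_e$ are bounded.
\item[(D)] For a constant $A$, each $\ell_e$ is convex and nonnegative, with $\ell_e(0)\le A$ and $\ell_e'\ge-A$. It is holomorphic near the strip $|\mathrm{Im}\,\zeta|\le1$, and $|\ell_e(\eta+\zeta)|\le A\{1+\ell_e(\eta)\}$ for real $\eta$ and complex $|\zeta|\le1$.
\end{enumerate}
\end{assumption}

Case (D) covers the logistic model with a bounded number of trials, where $\ell_e'$ is bounded on the strip. It also covers the log-link Poisson model with bounded counts, where $\ell_e(\eta)=e^\eta-y_e\eta+\log y_e!$ and $e^\eta\le C\{1+\ell_e(\eta)\}$. In case (D), Cauchy's estimate and Gronwall's inequality give
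\begin{equation}\label{e:growth}
|\ell_e'(\eta+\zeta)|+|\ell_e''(\eta+\zeta)|\le C\{1+\ell_e(\eta)\}\le Ce^{C|\eta|}\qquad(|\zeta|\le1/2).
\end{equation}

\subsection{Stochastic gradients and their cost}

Our target is the normalized score $h(\OO)=N^{-1}\nabla\log p(\mathbf Y|\OO)$. An algorithm knows $N$ and $\OO$ and sees the data through \emph{reads}. Reading an observation returns its response, covariates and levels. Reading a level returns the indices of its observations. Reads may be random and adaptive.

Let $R$ be the number of reads and $T\ge R$ the number of operations. One operation is a read, an arithmetic step, a uniform or normal draw, the evaluation of a derivative of some $\ell_e$, or a one-dimensional integral or quantile formed from the observations of one level. Our lower bounds count only reads.

We call $\hat h$ a \emph{constant-cost stochastic gradient} on a class of datasets if, throughout the class,
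\begin{equation}\label{e:def}
\E\hat h=h(\OO),\qquad \E\|\hat h\|^q+\E T^q\le C_q\quad\text{for every }q\ge1.
\end{equation}
The expectation is over the algorithm's randomness, with the data held fixed. Given independent copies $\hat h_1,\dots,\hat h_S$ at the current parameter, the SGLD update is
\begin{equation}\label{e:sgld}
\OO_{j+1}=\OO_j+\epsilon\Big\{\nabla\log p(\OO_j)+\frac NS\sum_{i=1}^S\hat h_i\Big\}+\sqrt{2\epsilon}\,\mathcal N(0,I).
\end{equation}

\section{A Stochastic Gradient for Two Crossed Factors}\label{s:alg}

In this section $K=2$, and Assumptions~\ref{a:deg} and~\ref{a:lik}(D) hold. The Gaussian case needs only a random walk and is treated in Appendix~\ref{s:gauss}.

\subsection{Deriving a local representation of the score}

We use Fisher's identity for $\beta$. For $\sigma_k^2$ we apply the heat equation to the normal density and integrate by parts twice, which \eqref{e:growth} permits. The result is $h(\OO)=N^{-1}\sum_e\E[\phi_e(u)|\mathbf Y,\OO]$, where $\phi_e$ has components
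\begin{equation}\label{e:phi}
\phi_e^{\beta}=-x_e\ell_e'(\eta_e),\qquad
\phi_e^{\sigma_k^2}=\frac12\Big\{\ell_e'(\eta_e)\sum_{f\ni v_k(e)}\ell_f'(\eta_f)-\ell_e''(\eta_e)\Big\}.
\end{equation}
Each $\phi_e$ involves at most $2\Delta$ random effects.

Let level $v$ have prior precision $\lambda_v$, and let $a=(a_e)_{e\ni v}$ list the effects at the other ends of its observations. The full conditional density of $u_v$ is proportional to $e^{-W(s;a)}$, where
\[
W(s;a)=\lambda_vs^2/2+\sum_{e\ni v}\ell_e(x_e^\top\beta+s+a_e).
\]
Let $F_v(a,\xi)$ be its quantile at probability $\Phi(\xi)$, with $\Phi$ the standard normal distribution function.

\begin{lemma}\label{l:one}
There are constants $C$ and $C_1\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] $-C(1+|\xi|+\max_e a_e^+)\le F_v(a,\xi)\le C(1+|\xi|)$.
\item[(b)] If $M\ge\max\{1,|\xi|,\|a\|_\infty\}$ and $g=e^{-C_1M}$, then $\sum_e|\partial F_v/\partial a_e|\le1-g$ at $(a,\xi)$.
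\item[(c)] In the setting of (b), $F_v(\cdot,\xi)$ extends holomorphically to the polydisc of radius $g$ about $a$, and there it differs from $F_v(a,\xi)$ by at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{s:one}.\end{proof}

Consider a stationary two-block Gibbs sampler, with time $t=0,1,\dots$ counted backwards. A \emph{node} is a pair $z=(v,t)$, where $t$ is even for the first factor and odd for the second. It has one \emph{child} $(w,t+1)$ for each observation joining $v$ to a level $w$. The value drawn at a node with children $z_1,\dots,z_d$ is
\begin{equation}\label{e:rec}
X_z=F_z(X_{z_1},\dots,X_{z_d}),\qquad F_z=F_v(\cdot,\xi_z),
\end{equation}
where the $\xi_z$ are independent standard normals. The values at times $0$ and $1$ have joint law $p(u|\mathbf Y,\OO)$. The algorithm never runs this sampler. It draws each $\xi_z$ when first needed and then stores it.

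Applying Lemma~\ref{l:one}(a) twice gives $|X_z|\le b_z:=C(1+|\xi_z|+\max_i|\xi_{z_i}|)$, with $C\ge1$. Put
\[
M_z=\max\{b_z,b_{z_1},\dots,b_{z_d}\},\qquad g_z=e^{-C_1M_z}.
\]
Let $X_z^{(0)}=0$, and let $X_z^{(l)}$ be $F_z(X_{z_1}^{(l-1)},\dots,X_{z_d}^{(l-1)})$ clipped to $[-b_z,b_z]$. By Lemma~\ref{l:one}(b),
\begin{equation}\label{e:cert}
|X_z-X_z^{(l)}|\le\max\ b_{z(l)}\prod_{j<l}(1-g_{z(j)}),
\end{equation}
where the maximum is over paths $z=z(0),\dots,z(l)$ from parent to child. The right side is computable. We let $\textsc{Approx}(z,\delta)$ return $X_z^{(l)}$ for the first $l$ at which it is at most $\delta$. This takes $O(\Delta^l)$ operations.

\subsection{Removing the bias}

Algorithm~\ref{alg} expands \eqref{e:rec} about the approximate values of the children and samples one term. By Lemma~\ref{l:one}(b), the linear terms cause fewer than one recursive call on average. The tolerance $\omega$ is lowered until the higher terms fit into the remaining margin. All calls share the variables $\xi_z$, and their other random choices are independent.

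\begin{algorithm}[ht]
\caption{$\textsc{Est}(z,\omega)$: an unbiased estimate of $X_z$ with error at most $\omega$}\label{alg}
\begin{algorithmic}
\State $g\gets g_z$,\quad $\omega\gets\min\{\omega,\,g^3/(128\Delta^2)\}$,\quad $\delta\gets g\omega/16$
\State $c_i\gets\textsc{Approx}(z_i,\delta)$ for each child $z_i$
\State Let $f_\alpha$ denote the Taylor coefficient of $F_z$ at $c$ with multi-index $\alpha$
\State $p_\alpha\gets|f_\alpha|(\omega+\delta)/(\omega-\delta)$ if $|\alpha|=1$;\quad $p_\alpha\gets g(4\Delta)^{-|\alpha|}$ if $|\alpha|\ge2$
\State Draw $\alpha\ne0$ with probability $p_\alpha$; with the remaining probability, \Return $f_0$
\State $Y_{ij}\gets\textsc{Est}(z_i,\omega)$ for each $i$ and each $j\le\alpha_i$
\State \Return $f_0+(f_\alpha/p_\alpha)\prod_{i,j}(Y_{ij}-c_i)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:est}
The call $\textsc{Est}(z,1/16)$ terminates almost surely. Its output is within $1/16$ of $X_z$ and has conditional mean $X_z$ given the Gibbs trajectory. Every moment of its operation count is bounded by a constant.
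\end{lemma}
\begin{proof}See Appendix~\ref{s:est}.\end{proof}

To estimate the score, draw $e$ uniformly from $[N]$. Let $z_1,\dots,z_m$ be the nodes at times $0$ and $1$ for the levels appearing in $\phi_e$. Set $c_i=\textsc{Approx}(z_i,1/16)$, and draw independent $\alpha_i$ with $\Pr(\alpha_i=j)=2^{-j-1}$ for $j\ge0$. With $\phi_{e,\alpha}$ the Taylor coefficient of $\phi_e$ at $c$, return
\begin{equation}\label{e:hhat}
\hat h=2^{|\alpha|+m}\phi_{e,\alpha}\prod_{i\le m}\prod_{j\le\alpha_i}(Y_{ij}-c_i),
\end{equation}
where each $Y_{ij}$ is a fresh call of $\textsc{Est}(z_i,1/16)$.

\section{Theoretical Considerations}

We first give the guarantee for two factors, then show that it fails for three, and finally locate the boundary in the Gaussian case.

\subsection{Two factors}

\begin{theorem}\label{t:two}
Let $K=2$, and let Assumptions~\ref{a:deg} and~\ref{a:lik} hold. Then there is a constant-cost stochastic gradient that uses no preprocessing. In case (D) it is \eqref{e:hhat}. The constants in \eqref{e:def} depend only on $q$, $p$, the bounds in the assumptions and the compact parameter set. For Gaussian and logistic responses, $\hat h$ is bounded by a constant.
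\end{theorem}
\begin{proof}See Appendix~\ref{s:gauss}.\end{proof}

\begin{remark}
A minibatch of $S$ copies has mean squared error $O(1/S)$ and expected cost $O(S)$, as in a nested model. Accuracy $\delta$ therefore costs $O(\delta^{-2})$ reads. The sample covariance of the copies is unbiased for the gradient noise in \eqref{e:sgld}, which is the input to the covariance correction of \cite{baek}. There is no inner chain length to choose. A bounded unbiased gradient is also what subsampled zig-zag samplers require \cite{bierkens}.
\end{remark}

\subsection{Three factors}

With a third factor, the exponent $2$ in the cost $\delta^{-2}$ becomes arbitrarily large.

\begin{theorem}\label{t:three}
Let the responses be Gaussian, Bernoulli with logit link, or Poisson with log link. Let $K=3$ and $\beta=(0,1)^\top$, and let all variances equal $1$. For every $\kappa>0$ there is a $\Delta$ such that the following holds for all sufficiently small $\delta$.

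There is a design of degree $\Delta$, with responses in $\{0,1\}$, on which any algorithm satisfying $\E\|\hat h-h(\OO)\|\le\delta$ for all covariates in $[-3,3]^2$ has $\E R>\delta^{-\kappa}$ for some such covariates.

In particular, for some constant degree, no unbiased estimator has both bounded variance and bounded expected number of reads on this class of datasets.
\end{theorem}
\begin{proof}See Appendix~\ref{s:three}.\end{proof}

This bound holds even when the design and the responses are given to the algorithm for free. When the design must also be read, a Gaussian model can force an algorithm to read almost as much as a full pass.

\begin{theorem}\label{t:forr}
Let the responses be Gaussian, $K=3$ and $p=1$, with all variances equal to $1$. For every $\varepsilon\in(0,1)$ there is a $\Delta$ such that the following holds for infinitely many $N$, on the class of datasets of size $N$ with degree at most $\Delta$ and $x_e,y_e\in\{-1,0,1\}$.

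No algorithm with $\E R\le N^{1-\varepsilon}$ throughout the class has mean absolute error at most $N^{-\varepsilon}$ throughout the class, for either of these targets:
\begin{enumerate}
\item[(a)] the $\beta$-component of $h$ at $\beta=0$;
\item[(b)] the posterior mean of $\beta$ under a flat prior, for $x\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{s:forr}.\end{proof}

\begin{remark}
By averaging copies, an unbiased estimator in (a) with worst-case variance $\mathsf v$ and worst-case expected reads $\mathsf r$ must satisfy $(1+\mathsf v)\mathsf r\ge N^{1-3\varepsilon}$. Part (b) concerns any method of inference. On the datasets in the proof, the posterior standard deviation is $O(\sqrt{\log N/N})$, so an error of $N^{-\varepsilon}$ is about $N^{1/2-\varepsilon}$ posterior standard deviations.
\end{remark}

\subsection{A sharp threshold for regular designs}

The designs in the last two theorems are specially built. The next result shows that constant cost also fails on typical regular designs. A design is \emph{$\Delta$-regular} if every degree equals $\Delta$. A sequence of designs is \emph{locally tree-like} if, for each $r$, the radius-$r$ ball in the observation--level incidence graph is a tree for all but a vanishing fraction of observations. This holds in probability when each factor independently partitions the observations at random into sets of size $\Delta$.

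\begin{theorem}\label{t:thr}
Let the responses be Gaussian and $K,\Delta\ge2$. Fix $\OO$ with $\sigma_1^2=\dots=\sigma_K^2=\tau\sigma_0^2$.
\begin{enumerate}
\item[(a)] If $(K-2)(\Delta-2)\tau<1$, there is a constant-cost stochastic gradient on the class of all $\Delta$-regular designs with bounded data.
\item[(b)] If $(K-2)(\Delta-2)\tau\ge1$, then along every locally tree-like sequence of $\Delta$-regular designs, any estimator that is unbiased for all $x,y\in\{\pm1\}^N$ satisfies $\max_{x,y}\E[\|\hat h\|R^2]\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{s:thr}.\end{proof}

With three factors and ten observations per level, the threshold is $\tau=1/8$.

\section{Discussion}

We have shown that independent groups are not needed for unbiased subsampling. With two crossed factors of bounded degree, a single random effect responds to its neighbours with total sensitivity below one, and this is enough to estimate the exact score locally. With three factors, an observation passes its influence to two further levels, and total influence can grow with distance. For Gaussian, logistic and Poisson responses alike, the constant-cost gradient of the nested case therefore extends to two factors but not to all three-factor datasets.

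Several limitations should be kept in mind. Theorem~\ref{t:two} concerns the dependence on $N$. In case (D) its constants grow very quickly with the degree, the counts and the variances. We have not tested the algorithm and make no claim about its practical speed. The theorem supplies the gradient for \eqref{e:sgld}, but it does not establish the convexity assumptions under which \cite{baek} analyze the resulting chain. The lower bounds are worst-case over datasets, and do not cover data drawn from a correctly specified model. Designs of growing degree, random slopes, and a logistic or Poisson analogue of Theorem~\ref{t:thr} are not treated here.

\appendix

\section{Proofs for Two Factors}

\subsection{Proof of Lemma~\ref{l:one}}\label{s:one}

Let $U$ have density $p\propto e^{-W(\cdot;a)}$. Write $\lambda=\lambda_v$ and $s=F_v(a,\xi)$.

(a) The mode $s_0$ satisfies $\lambda s_0=-\sum_e\ell_e'\le\Delta A$. If $s_0\le-\max_ea_e^+$, each $\ell_e'$ in this sum is at most $\ell_e'(x_e^\top\beta)\le C$, so $s_0\ge-C$. Hence $-C-\max_ea_e^+\le s_0\le C$.

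Since $W''\ge\lambda$ and $\E[(U-s_0)W'(U)]=1$, we have $\E(U-s_0)^2\le1/\lambda$. The median is thus within $\sqrt{2/\lambda}$ of $s_0$. By Caffarelli's contraction theorem \cite{caffarelli}, the increasing map from a standard normal to a density with $W''\ge\lambda$ is $\lambda^{-1/2}$-Lipschitz. This proves (a). It also gives $p(s)\ge\sqrt\lambda\,\Phi'(\xi)$.

(b) By (a) and \eqref{e:growth}, both $1+W$ and $|W'|$ are at most $B=e^{CM}$ on $[s-1,s+1]$. Implicit differentiation gives
\[
\partial F_v/\partial a_e=-\Cov\{1(U>s),\ell_e'(x_e^\top\beta+U+a_e)\}/p(s)\le0,
\]
because both functions in the covariance increase with $U$. Integration by parts gives $\Cov\{1(U>s),W'(U)\}=p(s)$. Therefore
\[
\sum_e|\partial F_v/\partial a_e|=1-\lambda\Cov\{1(U>s),U\}/p(s).
\]
The last covariance equals $\Pr(U\le s)\E(U-s)^++\Pr(U>s)\E(s-U)^+$. Within distance $1/B$ of $s$, the density is at least $p(s)/3$. Both expectations are therefore at least $p(s)/(6B^2)$, which proves (b).

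(c) Let $\E_\pm$ denote expectation given $\pm(U-s)>0$. For complex $\zeta$ and $w$ define
\[
G_\pm(\zeta,w)=\E_\pm\exp\{W(U;a)-W(U+\zeta;a+w)\},\qquad G=G_--G_+.
\]
For real arguments, $G_+$ is the mass of $e^{-W(\cdot;a+w)}$ above $s+\zeta$ divided by the mass of $e^{-W(\cdot;a)}$ above $s$, and $G_-$ is the corresponding ratio below. So $G(\zeta,w)=0$ exactly when $F_v(a+w,\xi)=s+\zeta$.

If $|\zeta|,\|w\|_\infty\le r\le1/4$, then by \eqref{e:growth} the exponent has modulus at most $Cr\{1+W(U;a)\}$. We have $W(t;a)\ge\lambda t^2/2$, and $e^{-W}$ has mass at least $e^{-B}$ on each side of $s$. Hence $\E_\pm e^{W/2}\le Ce^B$. Jensen's inequality now gives $|G_\pm|\le e^{Cr}(Ce^B)^{2Cr}\le2$ for $r=c/B$. By dominated convergence, $G$ is holomorphic on the polydisc of this radius.

Next, $G(0,0)=0$, and
\[
\partial_\zeta G(0,0)=\frac{p(s)}{\Phi(\xi)\Phi(-\xi)}\ge\frac{\sqrt\lambda\,\Phi'(\xi)}{\Phi(-|\xi|)}\ge c.
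\]
On the polydisc of radius $r/2$, Cauchy's estimates give
\[
|G(\zeta,w)-\zeta\,\partial_\zeta G(0,0)|\le C(|\zeta|^2/r^2+\|w\|_\infty/r).
\]
By Rouch\'e's theorem, for suitable small constants $c',c''$ and $\|w\|_\infty\le c''r^3$, there is exactly one zero $\zeta(w)$ with $|\zeta|<c'r^2\le1$. It is simple, and hence holomorphic in $w$. By uniqueness it is real for real $w$. Since $c''r^3\ge e^{-CM}$, taking $C_1$ large proves (c). \qed

\subsection{Proof of Lemma~\ref{l:est}}\label{s:est}

\emph{Step 1: one call.} Lemma~\ref{l:one}(b) gives
\[
\sum_{|\alpha|=1}p_\alpha\le(1-g)\frac{1+g/16}{1-g/16}\le1-\frac{3g}4.
\]
There are at most $\Delta^j$ multi-indices of order $j$, so order $j\ge2$ has probability at most $g4^{-j}$. Since $\sum_{j\ge2}j4^{-j}<1/4$,
\begin{equation}\label{e:off}
\sum_\alpha|\alpha|p_\alpha\le1-g/2.
\end{equation}
In particular, the $p_\alpha$ sum to less than one. Moreover,
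\begin{equation}\label{e:dom}
|f_\alpha|(\omega+\delta)^{|\alpha|}\le p_\alpha(\omega-\delta)\qquad(\alpha\ne0).
\end{equation}
For $|\alpha|=1$ this is the definition of $p_\alpha$. For $|\alpha|=j\ge2$, Lemma~\ref{l:one}(c) gives $|f_\alpha|\le g^{-j}$, and $(2/\omega)(2\omega/g)^j=(8\omega/g^2)(2\omega/g)^{j-2}\le g(4\Delta)^{-j}$.

\emph{Step 2: the environment.} For a node $z$ at time $t$, the variable $M_z$ depends on boundedly many normals, at times $t$, $t+1$ and $t+2$. Choose $c_2>0$ with $\E e^{3c_2M_z^2}\le2$ for all $z$. Along a path, the variables $M_{z(j)}$ with $j$ in one residue class modulo $3$ are independent. H\"older's inequality gives $\E\exp\{c_2\sum_{j\le l}M_{z(j)}^2\}\le2^{l+1}$.

Let $C_2=c_2^{-1}\log(4\Delta)$ and
\[
S_k=\sup\Big\{\sum_{j\le l}M_{z(j)}^2-C_2(l+1)\Big\}^+.
\]
The supremum is over all paths, of any length $l\ge0$, that start within $k$ generations of the root. There are at most $\Delta^{k+1+l}$ such paths of length $l$. Summing over them gives
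\begin{equation}\label{e:S}
\E e^{c_2S_k}\le1+\Delta^k\le2\Delta^k.
\end{equation}
For such a path and any $\varepsilon\in(0,1]$, the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{e:gap}
\sum_{j<l}g_{z(j)}\ge l\exp\big\{-C_1\sqrt{C_2+S_k/l}\big\}\ge c_\varepsilon l
\qquad\text{whenever }l\ge\max\{1,\varepsilon S_k\}.
\end{equation}
For these $l$ we also have $b_{z(l)}^2\le S_k+C_2(l+1)\le C_\varepsilon l$. The bound \eqref{e:cert} is then at most $C_\varepsilon e^{-c_\varepsilon l/2}$. So, within $k$ generations of the root, $\textsc{Approx}(\cdot,\delta)$ with $\delta\le1$ stops at a depth
\begin{equation}\label{e:depth}
l\le\varepsilon S_k+C_\varepsilon\{1+\log(1/\delta)\}.
\end{equation}

\emph{Step 3: the number of calls.} Let $n_k$ count the calls of \textsc{Est} in generation $k$. The bound \eqref{e:off} holds at every tolerance, so induction gives
\[
\E[n_k|\xi]\le\max\prod_{j<k}(1-g_{z(j)}/2),
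\]
with the maximum over paths from the root. By \eqref{e:gap}, this is at most $e^{-ck}$ when $S_0\le k$. It is at most $1$ otherwise. With \eqref{e:S} we obtain $\E n_k\le Ce^{-ck}$, so the recursion terminates almost surely.

Given $\xi$ and the earlier generations, the offspring counts are independent, with means at most one and uniformly geometric tails. For $q\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|n_{k+1}\|_q\le\|n_k\|_q+C_q\|n_k\|_q^{1/2}$. Hence $\|n_k\|_q\le C_q(k+1)^2$. Since $\E n_k^q\le(\E n_k)^{1/2}(\E n_k^{2q-1})^{1/2}$,
\begin{equation}\label{e:nk}
\|n_k\|_q\le C_qe^{-c_qk}\qquad\text{for every }q.
\end{equation}

\emph{Step 4: the work.} Within $k$ generations of the root, $\log(1/g_z)\le C_1\sqrt{C_2+S_k}$. Every call in generation $k$ therefore has $\log(1/\delta)\le C\sqrt{1+S_k}$. By \eqref{e:depth}, its calls of \textsc{Approx} stop by depth $2\varepsilon S_{k+1}+C_\varepsilon'$.

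A call also needs $f_0$, the linear coefficients, and one coefficient $f_\alpha$. These are found by solving $G=0$ as a truncated power series whose coefficients are one-dimensional integrals. This takes $O((1+|\alpha|)^C)$ operations. The work in generation $k$ is thus at most
\[
C_\varepsilon n_k\Delta^{2\varepsilon S_{k+1}}+Cn_{k+1}^C.
\]
Fix $q$. For small $\varepsilon$, \eqref{e:S} and Jensen's inequality give $\|\Delta^{2\varepsilon S_{k+1}}\|_{2q}\le Ce^{C\varepsilon k}$, with $C$ free of $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon$ is below the rate in \eqref{e:nk} for exponent $2q$. The $L^q$ norms of the work are then summable in $k$. Looking up stored values of $\xi_z$, even by linear search, at most squares the total.

\emph{Step 5: unbiasedness.} Condition on the Gibbs trajectory. Modify the algorithm so that calls in generation $k$ return the true value of their node. We show by backward induction that every call then has mean $X_z$ and error at most its tolerance.

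The factors $Y_{ij}-c_i$ are independent with means $X_{z_i}-c_i$, which are at most $\delta<g$ in modulus. The mean output is therefore the convergent Taylor series of $F_z$ at the true children, which equals $X_z$. Each factor is at most $\omega+\delta$ in modulus, so by \eqref{e:dom} the output is within $\omega-\delta$ of $f_0$. Lemma~\ref{l:one}(b) gives $|f_0-X_z|\le\delta$, which completes the induction.

The modified and original outputs agree when $n_k=0$. Letting $k\to\infty$ and using bounded convergence proves the lemma. \qed

\subsection{Proof of Theorem~\ref{t:two}}\label{s:gauss}

\emph{Case (D).} By \eqref{e:growth}, $\phi_e$ is holomorphic on the polydisc of radius $1/4$ about $c$, and is bounded there by $H=\exp(C\max_ib_{z_i})$. All moments of $H$ are bounded. For logistic responses $H$ can be replaced by a constant.

We have $\|\phi_{e,\alpha}\|\le H4^{|\alpha|}$ and $|Y_{ij}-c_i|\le1/8$, so $\|\hat h\|\le4^\Delta H$. By Lemma~\ref{l:est}, the mean of \eqref{e:hhat} given $e$ and the trajectory is $\phi_e(X_{z_1},\dots,X_{z_m})$. Hence $\E\hat h=h(\OO)$. The number of calls has geometric tails and is independent of $\xi$. Minkowski's inequality, Lemma~\ref{l:est}, \eqref{e:S} and \eqref{e:depth} then bound every moment of $T$.

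\emph{Case (G).} Let $V_0=I$ and $V_k=Z_kZ_k^\top$, where $Z_k$ holds the columns of factor $k$. Put $V=\sum_k\sigma_k^2V_k$ and $r=y-\mathbf X\beta$, where $\mathbf X$ has rows $x_e^\top$. The score has components
\[
\mathbf X^\top V^{-1}r,\qquad \tfrac12\{r^\top V^{-1}V_kV^{-1}r-\tr(V^{-1}V_k)\}.
\]
A \emph{row sampler} for a matrix $M$ takes a row index $i$ and returns a random column $j$ with a weight $w$. We require $|w|\le C$, $\E[w1(j=j')]=M_{ij'}$ for all $j'$, and bounded moments of the operation count. Sums and products of matrices with row samplers have row samplers, and so do $Z_k$ and $Z_k^\top$. Starting from a uniform row, a row sampler gives bounded unbiased estimators of $N^{-1}\tr M$ and of $N^{-1}a^\top Mb$ for bounded vectors $a,b$. For any $K$, it therefore suffices to find a row sampler for $V^{-1}$.

Let $\lambda_v=\sigma_0^2/\sigma_k^2$ for levels of factor $k$, and $Q=\diag(\lambda_v)+Z^\top Z$. Then $V^{-1}=\sigma_0^{-2}(I-ZQ^{-1}Z^\top)$. For $K=2$, the matrix $Q$ has diagonal entries $\lambda_v+d_v$, where $d_v$ is the degree, and its off-diagonal entries in row $v$ sum to $d_v$.

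We use the walk of von Neumann and Ulam \cite{forsythe}. At level $v$, stop with probability $\lambda_v/(\lambda_v+d_v)$, and otherwise cross a uniformly chosen observation. On stopping at $v'$ after $l$ steps, return the weight $(-1)^l/\lambda_{v'}$. The Neumann series shows that this is a row sampler for $Q^{-1}$. \qed

\section{Proof of Theorem~\ref{t:three}}\label{s:three}

We first build designs whose posterior correlations decay slowly. We then hide a long-range pattern in the covariates, which changes the score but cannot be detected with few reads. We repeatedly use the Brascamp--Lieb inequality \cite{bl}: a density $e^{-U}$ with $\nabla^2U\succeq\lambda I$ has covariance at most $I/\lambda$.

\subsection{Symmetric designs with slowly decaying correlations}

The free product of three cyclic groups of order $3$, with generators $t_1,t_2,t_3$, is residually finite. It therefore has normal subgroups of finite index that contain no nontrivial word below any prescribed length. Intersecting three such subgroups, we may assume invariance under cyclic permutation of the generators.

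Call the elements of the quotient \emph{cells}, and let the levels of factor $k$ be the left cosets of $\langle t_k\rangle$. There are $n$ cells and $n$ levels. Each cell has three levels, and each level lies in three cells. Left multiplication and the cyclic permutation together act transitively on incident cell--level pairs. We obtain a sequence of such designs whose incidence graphs have girth tending to infinity. Distance between levels is counted in cells, and in this appendix $Z$ denotes the cell--level matrix.

Place an even number $J$ of observations in each cell, so that $\Delta=3J$ and $N=Jn$. Take all responses equal to $0$ in the Gaussian case, half successes in each cell in the Bernoulli case, and all responses equal to $1$ in the Poisson case. Up to a constant, a cell has loss $JD(\eta)$, where $D(\eta)$ is respectively
\[
\eta^2/2,\qquad \log\cosh(\eta/2),\qquad e^\eta-1-\eta.
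\]
In each case $D$ is convex, $D\ge c\min(|\eta|,\eta^2)$, $D\le C\eta^2$ on $[-1,1]$, and $|D'|+D''\le C(1+D)$. For $\lambda\in[1/2,1]$, let $\pi\propto e^{-U}$, where
\[
U(u)=\lambda\|u\|^2/2+J\sum_eD(\eta_e),\qquad\eta=Zu.
\]

\begin{lemma}\label{l:corr}
There are absolute constants $c,C$ such that the following holds for all large $J$, with $\rho=1/2-CJ^{-1/2}\log J$. We always have $\E_\pi u_v^2\le C$. For each $\lambda\in[1/2,1]$ and each even $r\ge2$, there are designs in the sequence, of arbitrarily large girth, on which
\[
\Cov_\pi(u_v,u_w)\ge cJ^{-1/2}\rho^r\qquad\text{for all levels $v,w$ at distance $r$.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two variances.} The relative entropy of $\pi$ from its Gaussian prior is nonnegative. Restricting the prior to the cube $\|u\|_\infty\le J^{-1/2}/3$ therefore gives
\[
J\sum_e\E_\pi D(\eta_e)\le-\log\E_{\rm prior}\,e^{-J\sum_eD(\eta_e)}\le Cn\log J.
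\]
By symmetry $\E_\pi D(\eta_e)\le CJ^{-1}\log J$, so $(\E_\pi|\eta_e|)^2\le CJ^{-1}\log J$. The first two absolute moments of a log-concave variable are comparable, and hence
\begin{equation}\label{e:vareta}
\E_\pi\eta_e^2\le CJ^{-1}\log J.
\end{equation}
Since $\E_\pi u_v=\E_\pi\eta_e/3$ and $\Var_\pi u_v\le2$, we obtain $\E_\pi u_v^2\le C$.

For any vector $f$, integration by parts gives $\Cov_\pi(u_v,f^\top\nabla U)=f_v$ and
\[
\Var_\pi(f^\top\nabla U)=\E_\pi f^\top\nabla^2Uf\le\|f\|^2+CJ\|Zf\|^2.
\]
Let $l=\lceil\sqrt J\rceil$, and give $f$ the value $(-1/2)^j(1-j/l)^+$ at distance $j$ from $v$. When the girth is large, there are $6\cdot4^{j-1}$ levels at distance $j$, for $1\le j\le l$. For $j<l$ there are $3\cdot4^j$ cells with one level at distance $j$ and two at distance $j+1$, and on these $Zf=(-1/2)^j/l$. Thus $\|f\|^2\le3l/2$ and $\|Zf\|^2=3/l$. Cauchy--Schwarz gives
\begin{equation}\label{e:varu}
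\Var_\pi u_v\ge cJ^{-1/2}.
\end{equation}

\emph{Step 2: deleting cells.} Let $\pi^S$ be $\pi$ with the cells in $S$ deleted. In Steps 2 and 3, constants may depend on $J$ and $|S|$.

Drive the Langevin diffusions $X$ for $\pi$ and $X'$ for $\pi^S$ by the same Brownian motion, each started in its stationary law. Then
\[
\frac d{dt}\|X-X'\|\le-\lambda\|X-X'\|+\sqrt3J\sum_{e\in S}|D'((ZX)_e)|.
\]
The last term has bounded mean by Step 1. So the coordinates of $\pi^S$ have bounded means. By strong log-concavity they are also uniformly sub-Gaussian. It follows that, for $e\notin S$,
\begin{equation}\label{e:exp}
\E_{\pi^S}e^{JD(\eta_e)}=1\big/\E_{\pi^{S\cup\{e\}}}e^{-JD(\eta_e)}\le C.
\end{equation}

\emph{Step 3: distant levels decouple.} Let $f$ and $g$ be fixed smooth bounded functions with bounded gradients. Apply $f$ to one level $v_0$, and $g$ to levels at distance at least $d$ from $v_0$ in the design with $S$ deleted. We claim that $\Cov_{\pi^S}(f,g)\to0$ as $d\to\infty$, uniformly over the designs.

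For the stationary Langevin diffusion $X_t$ of $\pi^S$, the Helffer--Sj\"ostrand formula \cite{hs} reads
\[
\Cov_{\pi^S}(f,g)=\int_0^\infty\E[\nabla g(X_t)^\top Y_t]\,dt,\qquad
\dot Y_t=-\{\lambda I+Z^\top\diag(k_t)Z\}Y_t,
\]
where $Y_0=\nabla f(X_0)$ and $k_{t,e}=JD''((ZX_t)_e)1(e\notin S)$. In particular $\|Y_t\|\le Ce^{-t/2}$.

Let $\theta=d^{-1/2}$ and $w_v=\exp[\theta\min\{\mathrm{dist}(v,v_0),d\}]$. For a remaining cell $e$, let $w_e=\min_{v\in e}w_v$, so that $0\le w_v-w_e\le2\theta w_e$ for $v\in e$. Completing the square gives
\[
-2(ZY)_e\sum_{v\in e}w_vY_v\le\frac1{2w_e}\Big\{\sum_{v\in e}(w_v-w_e)Y_v\Big\}^2\le6\theta^2\sum_{v\in e}w_vY_v^2.
\]
The middle term vanishes except on at most $4^{d+1}$ cells. Let $k_t^*$ be the maximum of $k_{t,e}$ over those cells. By \eqref{e:exp}, $\E k_t^*\le Cd$. Gronwall's inequality for $\sum_vw_vY_{t,v}^2$ shows that, at every level used by $g$,
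\[
Y_{t,v}^2\le C\exp\Big\{-\sqrt d+\frac{18}d\int_0^tk_s^*\,ds\Big\}.
\]
This tends to zero in probability for each $t$. Dominated convergence proves the claim.

\emph{Step 4: a reversible Markov chain.} We use the cavity method; see \cite{mm}. Let $\nu_2$ and $\nu_1$ be the laws of $u_v$ after deleting, respectively, one and two of the cells at $v$. By symmetry they do not depend on the choices made. Pass to a subsequence on which both converge weakly, and keep the same names for the limits.

Take a path $v_0,e_1,v_1,\dots,e_r,v_r$, and let $S=\{e_1,\dots,e_r\}$. Once $S$ is deleted, the $2r+1$ levels of these cells are at mutual distances tending to infinity. By Step 3 they are asymptotically independent under $\pi^S$.

Fix one of these levels and restore the cells of $S$ that do not contain it. This reweights the law by a positive bounded continuous function of the other $2r$ levels, so it leaves the limiting marginal of the fixed level unchanged. That marginal is therefore $\nu_1$ for $v_1,\dots,v_{r-1}$, and $\nu_2$ for the remaining levels.

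Put
\[
k(s,s')=\int e^{-JD(s+s'+t)}\nu_2(dt),\qquad\bar k(s)=\int k(s,s')\nu_2(ds').
\]
Restoring all of $S$, the law of $(u_{v_0},\dots,u_{v_r})$ under $\pi$ converges to the law proportional to
\[
\nu_2(ds_0)\,\nu_2(ds_r)\prod_{j=1}^{r-1}\nu_1(ds_j)\prod_{j=1}^rk(s_{j-1},s_j).
\]
Taking $r=2$ and restoring only $e_2$ shows that $\nu_2\propto\bar k\nu_1$. The limit is thus the stationary Markov chain with invariant law proportional to $\bar k\nu_2$ and kernel $k(s,s')\nu_2(ds')/\bar k(s)$. It is reversible because $k$ is symmetric.

Let $\gamma_j$ be its autocovariances. The covariances under $\pi$ converge to these by uniform sub-Gaussianity. The convergence is uniform over paths, since the sequence of paths was arbitrary. By symmetry, $\Var_\pi\eta_e\to3\gamma_0+6\gamma_1$. Equations \eqref{e:vareta} and \eqref{e:varu} then give $-\gamma_1/\gamma_0\ge\rho$. For even $r$, the spectral theorem and Jensen's inequality give $\gamma_r\ge\gamma_0(\gamma_1/\gamma_0)^r$. With \eqref{e:varu}, this proves the lemma.
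\end{proof}

\subsection{A hidden pattern that changes the score}

Fix $J$ so large that $(2\rho)^{3(2\kappa+4)}>1/2$. For a large even $r$, put
\[
\delta_0=cJ^{-1/2}(2\rho)^r,\qquad s=c'\delta_0,\qquad\lambda=1-s^2,
\]
where $c$ is from Lemma~\ref{l:corr} and $c'$ is a small absolute constant. Take a design of large girth from the lemma, and let $\Sigma$ be the covariance matrix of $\pi$.

Let $A_{vw}=(6\cdot4^{r-1})^{-1/2}$ when $v$ and $w$ are at distance $r$, and $A_{vw}=0$ otherwise. Then $A$ is symmetric, with zero diagonal, rows of unit length, and entries at most $2^{-r}$. The lemma gives $\tr(A\Sigma)\ge n\delta_0$.

Let $m(z)$ be the mean of the density proportional to
\[
\exp\Big\{z^\top u-\|u\|^2/2-J\sum_eD((Zu)_e)\Big\}.
\]
The Jacobian of $m$ is a covariance matrix bounded by $I$, so $m$ is $1$-Lipschitz. Also $\|m(0)\|^2\le Cn$, by the lemma with $\lambda=1$.

For $a,z\in[-1,1]^n$, give every observation in cell $e$ the covariates $((Za)_e,(Zz)_e)$. This is equivalent to shifting the prior mean of $u$ by $\beta_1a+\beta_2z$. At $\beta=(0,1)^\top$, the first component of $h$ is therefore
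\[
h_1=a^\top\{m(z)-z\}/(Jn),\qquad |h_1|\le C_0.
\]

Let $g,g',g''$ be independent standard normal vectors. Set $H=Ag+g'$ under a law $P_1$, and $H=Ag''+g'$ under a law $P_0$. Obtain $z$ and $a$ by clipping the coordinates of $sg$ and $sH$ to $[-1,1]$. Under $P_0$, the vector $a$ is centred and independent of $z$, so $\E_0h_1=0$.

To compute $\E_1h_1$, we observe a draw from $\pi$ through Gaussian noise, as in stochastic localization \cite{eldan}. Let $u^*\sim\pi$ be independent of $g$, and put $\bar u=u^*-\E u^*$ and $\tilde g=g+su^*$. Since $\lambda+s^2=1$, Bayes' rule gives $\E[u^*|\tilde g]=m(s\tilde g)$. The vector $g+s\bar u$ is a function of $\tilde g$, so
\[
\E[(g+s\bar u)^\top Am(s\tilde g)]=\E[(g+s\bar u)^\top Au^*]=s\tr(A\Sigma).
\]
We have $\E\|A(g+s\bar u)\|^2\le Cn$ and $\|m(s\tilde g)-m(sg)\|\le s^2\|u^*\|$. Also, $\bar u$ is centred and independent of $g$. Hence
\begin{equation}\label{e:lin}
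\E[g^\top Am(sg)]=s\tr(A\Sigma)+O(s^2n).
\end{equation}

The map $\psi(z)=m(z)-m(0)-z$ is $2$-Lipschitz and vanishes at zero. Clipping changes a number $t$ by at most $t^2$, so $a-sH$ and $z-sg$ have root mean square length $O(s^2\sqrt n)$. Using $\E_1a=0$, $\tr A=0$ and \eqref{e:lin},
\[
Jn\,\E_1h_1=\E_1[a^\top\psi(z)]=s\,\E_1[H^\top\psi(sg)]+O(s^3n)=s^2\tr(A\Sigma)+O(s^3n).
\]
The implied constants are absolute. For small enough $c'$ we conclude that
\begin{equation}\label{e:sep}
\E_1h_1-\E_0h_1\ge c_J(2\rho)^{3r}.
\end{equation}

\subsection{The pattern cannot be detected with few reads}

This step is a simple form of the Gaussian distinguishing argument of \cite{aa}. Under $P_0$, the vector $(g,H)$ has covariance $\Gamma_0=\diag(I,I+A^2)\succeq I$. Under $P_1$ its covariance $\Gamma_1$ differs from $\Gamma_0$ by at most $2^{-r}$ in each entry. Suppose $\vartheta=Q2^{-r}\le1/2$. Restricted to any $Q$ coordinates,
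\[
(1-\vartheta)\Gamma_0\preceq\Gamma_1\preceq(1+\vartheta)\Gamma_0.
\]

Consider an algorithm that inspects $Q$ distinct coordinates adaptively. The likelihood ratio of its transcript is the ratio of the two marginal densities on the inspected coordinates. The logarithm of this ratio is at most $\vartheta(Q+\chi^2)$ in modulus, where $\chi^2$ is the squared Mahalanobis length of the inspected values under $P_0$. Now $\chi^2$ is a sum of $Q$ squared standardized innovations, so $\E_0\chi^2=Q$. By Pinsker's inequality, the two transcript laws are within $Q2^{-r/2}$ in total variation.

Given a small $\delta$, let $r$ be the largest even integer for which the right side of \eqref{e:sep} is at least $8\delta$. Then $\delta\ge c_J'(2\rho)^{3r}$. Suppose an algorithm has mean error at most $\delta$ and $\E R\le\delta^{-\kappa}$ for all covariates. Clip its first output coordinate to $[-C_0,C_0]$, and stop it after $\lceil2C_0\delta^{-\kappa-1}\rceil$ reads. By Markov's inequality its mean error is now at most $2\delta$.

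Each read depends on at most six coordinates of $(g,H)$, so we may take $Q=O(\delta^{-\kappa-1})$. By the choice of $J$, the quantity $\delta^{-\kappa-2}2^{-r/2}$ tends to zero with $\delta$. In particular $\vartheta\le1/2$ for small $\delta$. Comparing mean outputs under $P_0$ and $P_1$ gives
\[
8\delta\le4\delta+2C_0Q2^{-r/2}=4\delta+o(\delta),
\]
a contradiction.

For the last assertion of the theorem, take $\kappa=3$. Averaging $O(\delta^{-2})$ copies of an unbiased estimator with bounded variance and bounded expected reads would violate the bound. \qed

\section{Proof of Theorem~\ref{t:forr}}\label{s:forr}

Let $n=4^m$, and let $\mathsf H$ be the orthogonal Sylvester--Hadamard matrix of order $n$. For $z_1,\dots,z_k\in\{\pm1\}^n$, define
\[
\mathrm{forr}(z)=n^{-1}z_1^\top\mathsf Uz_k,\qquad
\mathsf U=\mathsf H\diag(z_2)\mathsf H\cdots\diag(z_{k-1})\mathsf H.
\]
This is the Forrelation function of Aaronson and Ambainis \cite{aa}. Bansal and Sinha \cite[Corollary~1.4]{bs} prove the following for each fixed $k\ge2$. Distinguishing $\mathrm{forr}(z)\ge2^{-5k}$ from $|\mathrm{forr}(z)|\le2^{-5k-1}$, with error probability at most $1/3$, requires at least $c_k(n/\log n)^{1-1/k}$ randomized queries to the bits of $z$.

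We encode $\mathsf U$ in a matrix inverse, following the general idea of \cite{hhl,montanaro}. The task here is to realize the encoding by a three-factor design.

\emph{Step 1: a design with signs.} For the moment, allow an observation to use each of its three levels with a sign. Take two levels $a_1,a_2$ of the first factor and two levels $b_1,b_2$ of the second. Consider these two groups of four rows:
\[
(a_1+b_1,\ a_1-b_1,\ a_2+b_2,\ a_2-b_2),\qquad
(a_1+b_2,\ a_1-b_2,\ a_2+b_1,\ a_2-b_1).
\]
Each group has Gram matrix $2I$. The inner products between the groups form a $4\times4$ sign matrix with orthogonal rows. After permuting and negating rows within each group, that matrix is $2\mathsf H_4$, where $\mathsf H_4$ is the orthogonal Sylvester--Hadamard matrix of order $4$.

The matrix $\mathsf H$ is a product of $m$ matrices, each applying $\mathsf H_4$ to one base-$4$ digit of the index. So $\mathsf U=O_1\cdots O_{L-1}$ with $L=2(k-1)m$. Here $O_j$ is a digit matrix for odd $j$, and is either $I$ or some $\diag(z_i)$ for even $j$.

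Create $L$ blocks of $n$ observations, joined as follows.
\begin{itemize}
\item For odd $j$, join blocks $j$ and $j+1$ by $n/4$ copies of the configuration above, so that their cross-Gram matrix is $2O_j$.
\item For even $j$, let the $i$th observations of blocks $j$ and $j+1$ share a level of the third factor, with signs $1$ and $(O_j)_{ii}$.
\item Give each observation in blocks $1$ and $L$ its own level of the third factor.
\end{itemize}
Every observation now has exactly one level of each factor.

Let $\mathsf T$ be the $L\times L$ symmetric tridiagonal matrix with diagonal $3$ and off-diagonal entries $2,1,2,\dots,1,2$. The Gram matrix of the signed design is $\Gamma=P^\top(\mathsf T\otimes I)P$, where $P$ is block diagonal with orthogonal blocks $O_1\cdots O_{j-1}$. Put $\Psi=(I+J\mathsf T)^{-1}$. The $(1,1)$ and $(1,L)$ blocks of $(I+J\Gamma)^{-1}$ are then $\Psi_{11}I$ and $\Psi_{1L}\mathsf U$.

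Let $\tilde x$ equal $z_1$ on block $1$, and let $\tilde y$ equal $z_k$ on block $L$. Both are zero elsewhere.

\emph{Step 2: removing the signs.} Replace each level $v$ by two levels $(v,+)$ and $(v,-)$. Replace an observation $e$ with signs $s_{ev}$ by $2J$ ordinary observations: for each $\varsigma=\pm1$, take $J$ copies with levels $(v,\varsigma s_{ev})$. The new design has $N=2JnL$ and degree at most $4J$.

Let $\iota$ map a vector $w$ to the vector with entry $\varsigma w_e$ at these copies. Direct substitution gives $ZZ^\top\iota=J\iota\Gamma$ and $\iota^\top\iota=2JI$. Set $x=\iota\tilde x$, $y=\iota\tilde y$ and $V=I+ZZ^\top$. Then
\[
\frac{x^\top V^{-1}y}N=\frac{\Psi_{1L}}L\,\mathrm{forr}(z),\qquad
\frac{x^\top V^{-1}y}{x^\top V^{-1}x}=\frac{\Psi_{1L}}{\Psi_{11}}\,\mathrm{forr}(z).
\]
These are the targets (a) and (b). We have $(1+3J)^{-1}\le\Psi_{11}\le1$, and the posterior variance is $(2Jn\Psi_{11})^{-1}$. Each read of the dataset depends on at most one bit of $z$.

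\emph{Step 3: the signal survives.} Conjugating by alternating signs turns $\mathsf T$ into the Dirichlet Laplacian of a path with $L+1$ conductances $1,2,1,\dots,2,1$. Hence $|(\mathsf T^{-1})_{1L}|$ is the reciprocal of the total resistance, and is at least $1/(L+1)$. Comparison with unit conductances shows that the eigenvalues of $\mathsf T$ satisfy
\[
\theta_j\ge4\sin^2\frac{\pi j}{2(L+1)}\ge\frac{4j^2}{(L+1)^2}.
\]
The corner cofactor of a tridiagonal matrix does not involve its diagonal. Using $\prod_{j\ge1}(1+t^2/j^2)=\sinh(\pi t)/(\pi t)\le e^{\pi t}$, we obtain
\[
|\Psi_{1L}|=\frac{|(\mathsf T^{-1})_{1L}|}J\prod_j\Big(1+\frac1{J\theta_j}\Big)^{-1}
\ge\frac1{J(L+1)}\exp\Big\{-\frac{\pi(L+1)}{2\sqrt J}\Big\}.
\]

Choose $k>1/\varepsilon$. Since $L=(k-1)\log_2n$, a large constant $J$ gives $|\Psi_{1L}|/L\ge N^{-\varepsilon/2}$ for all large $m$. An algorithm as in the theorem would then estimate $\mathrm{forr}(z)$ with mean error at most $N^{-\varepsilon/2}$. Stopped after $10N^{1-\varepsilon}$ reads, it would solve the distinguishing problem with error probability $1/10+o(1)$. This contradicts the bound of Bansal and Sinha, because $N^{1-\varepsilon}=o\{(n/\log n)^{1-1/k}\}$. \qed

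\section{Proof of Theorem~\ref{t:thr}}\label{s:thr}

Let $(B_r)_{ef}$ count the non-backtracking walks of length $2r$ from observation $e$ to observation $f$ in the incidence graph. Put $b=(K-1)(\Delta-1)$. Then $B_0=I$ and $B_1=ZZ^\top-KI$. For $r\ge1$, the rows of $B_r$ sum to $K(\Delta-1)b^{r-1}$. Classifying a step appended to a walk gives
\[
B_1^2=B_2+(\Delta-2)B_1+K(\Delta-1)I,\qquad
B_rB_1=B_{r+1}+(\Delta-2)B_r+bB_{r-1}\quad(r\ge2).
\]
Since $2\sqrt b\le K+\Delta-2$, there is a unique $\rho\in(0,b^{-1/2})$ with
\[
1/\rho+b\rho=1/\tau+K+\Delta-2.
\]
The left side decreases in $\rho$ on this interval and equals $b+1$ at $\rho=1/b$. Since $b+1-(K+\Delta-2)=(K-2)(\Delta-2)$, we have $b\rho<1$ exactly when $(K-2)(\Delta-2)\tau<1$.

Let $V=\sigma_0^2(I+\tau ZZ^\top)$. Whenever the series converges, the recurrences give
\begin{equation}\label{e:nb}
V\sum_{r\ge0}(-\rho)^rB_r=c_0I,\qquad c_0=\sigma_0^2\{1+\tau K-\tau\rho K(\Delta-1)\}.
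\end{equation}
On the infinite regular incidence tree, each column of the series is square summable, because $b\rho^2<1$. So \eqref{e:nb} always holds on the tree. Since $V$ is positive definite and the series has diagonal $1$ there, $c_0>0$.

(a) If $b\rho<1$, the series converges in the maximum row sum norm on every $\Delta$-regular design. Draw $r$ with probability $(1-b\rho)(b\rho)^r$, follow a uniform non-backtracking walk of length $2r$, and attach the importance weight, which is bounded. This is a row sampler for $V^{-1}$, and Appendix~\ref{s:gauss} completes the proof.

(b) On the tree and on every $\Delta$-regular design, the spectrum of $V$ lies in $[\sigma_0^2,\sigma_0^2(1+\tau K\Delta)]$. Hence $V^{-1}$ is uniformly approximated by polynomials in $V$. At any fixed distance from an observation with a large tree neighbourhood, the entries of $V^{-1}$ therefore approach their values on the tree. If $b\rho\ge1$, then
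\[
\liminf\frac1N\sum_{e,f}|(V^{-1})_{ef}|\ge\frac1{c_0}\sum_{r\ge1}K(\Delta-1)b^{r-1}\rho^r=\infty.
\]

Now draw $x$ and $y$ uniformly from $\{\pm1\}^N$. The $\beta$-component of $h$ is $x^\top V^{-1}(y-x\beta)/N$, so unbiasedness gives $\E[\hat h_\beta x_ey_f]=(V^{-1})_{ef}/N$. Flipping an unread entry leaves the run unchanged. Thus only runs that read both $e$ and $f$ contribute to this expectation. Summing over $e$ and $f$ yields
\[
\frac1N\sum_{e,f}|(V^{-1})_{ef}|\le\E[|\hat h_\beta|R^2].\eqno\qed
\]

\end{document}
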